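\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{statement}{Statement}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\W}{\mathcal W}
\newcommand{\dist}{\operatorname{dist}}

\title{\large\bf Extremum Seeking for Nonholonomic Systems of Arbitrary Degree:\\
a Constant Competitive Ratio for Cost plus Path Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider smooth complete driftless systems that satisfy the bracket generating condition of any finite degree. The cost is observed only through its value at the current state. It is comparable to the $p$-th power, $p>1$, of the distance to an unknown point, plus a bounded offset, and this point may move and jump arbitrarily in a known ball. We construct an extremum seeking controller with bounded inputs whose accumulated cost plus path length is, on every horizon, within a constant factor of the optimum computed with full knowledge of the future. For equiregular systems the controller, once tuned, uses neither the state nor the vector fields. For other systems it uses them only to time its actions. A fixed minimizer with zero cost is approached exactly and in a Lyapunov stable way. Convexity cannot replace the two-sided bound on the cost: for the Brockett integrator, deterministic controllers admit no ratio independent of the condition number, even if they see the whole current cost function.
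\end{abstract}

\section{Introduction}

Extremum seeking is the task of driving a plant to the minimum of a cost that can be measured but is not known as a function. Its stability theory rests on averaging, singular perturbations, and Lie bracket approximations (see, e.g., \cite{KW,Durr,GZE}). A difficult case is that of nonholonomic plants
\begin{equation}\label{sys}
\dot x=\sum_{i=1}^m u_if_i(x),\qquad y=J(t,x),\qquad x\in\R^n,\ u\in\R^m,\ y\in\R .
\end{equation}
In general they have no continuous stabilizing state feedback~\cite{Bro}. Even probing the cost is expensive, since a small displacement $h$ along a Lie bracket of length $\ell$ may take a path of length about $h^{1/\ell}$.

Grushkovskaya and Zuyev~\cite{GZ} combined a fast model-based tracking loop with a slower extremum seeking loop. They proved convergence to a small neighborhood of the minimizer when the cost is static and of quadratic type and first-order brackets suffice for controllability. They asked whether their scheme can achieve asymptotic stability in the sense of Lyapunov, and proposed to treat iterated brackets and costs of polynomial type. Output feedback based on iterated brackets is developed by Suttner~\cite{Sut20}, who also gave conditions for exponential stability when the minimal value is known~\cite{Sut18}. Costs of higher order are studied in~\cite{GE}, and regularly moving optima in~\cite{GM,YDK}. These works establish convergence or tracking. They do not compare the cost and the motion spent on the search with the best that the plant can do.

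Such comparisons are the subject of competitive analysis~\cite{BLS}. When movement is charged by a norm and each cost function is revealed in full, convex costs can be followed within a constant factor of the offline optimum~\cite{BLLS,AGGT,Sel}. Further results assume that the cost is well conditioned in that norm~\cite{AGG}, or that it dominates the price of moving to its minimizer~\cite{LGW}. Neither holds for~\eqref{sys}, where movement is charged by a sub-Riemannian distance while the level sets of the cost resemble Euclidean balls. Regret and tracking bounds from function values, without nonholonomic constraints, are obtained in~\cite{BMW,RB}.

In this paper we show that extremum seeking for~\eqref{sys} can be optimal up to a constant factor. The performance index is $\int_0^T(J+\|u\|)\,dt$, and the benchmark is the best input chosen with knowledge of the plant and of all future costs. The degree of nonholonomy is arbitrary and singular points are allowed. The cost has to satisfy a two-sided power bound around a bounded minimizer, but needs no convexity and no regularity in time. To our knowledge, the result is new even for controllers that are told the current minimizer. It covers both extensions proposed in~\cite{GZ} and, for minimal value zero, yields Lyapunov stability with exact convergence, although by a different algorithm. We also prove that the theorem of~\cite{BLLS,AGGT,Sel} on general convex costs fails for deterministic control of the Brockett integrator.

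Our controller borrows the polling of trial points from direct search~\cite{KLT,TP}, and the rule of waiting until the loss matches the price of a move from~\cite{KMRS}. An induction that disregards thin directions was used for convex bodies in~\cite{BLLS}. Here the induction runs over the principal axes of sub-Riemannian balls, and each axis receives its own time scale.

Section~\ref{sec_prel} states the problem and explains the idea. The controller and the theorems are given in Section~\ref{sec_main}, followed by an example in Section~\ref{sec_ex} and conclusions in Section~\ref{sec_concl}. Appendix~A collects the geometric lemmas, and Appendices~B and~C prove the theorems.

\section{Preliminaries}\label{sec_prel}

\subsection{Notations and Definitions}

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B_R$ for the closed ball of radius $R$ about $0\in\R^n$. The flow of a vector field $Y$ is $e^{tY}$. For a multi-index $I=(i_1,\dots,i_\ell)$ we put $|I|=\ell$ and $f_I=[f_{i_1},[f_{i_2},\dots,f_{i_\ell}]\dots]$.

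Throughout, $f_i\in C^\infty(\R^n;\R^n)$, and the system is \emph{complete}: solutions with constant inputs exist for all times. We assume that, for some $r\in\mathbb N$,
\begin{equation}\label{rank}
\operatorname{span}\{f_I(x):|I|\le r\}=\R^n\quad\text{for all }x\in\R^n .
\end{equation}
The system is \emph{equiregular} if the numbers $n_\ell=\dim\operatorname{span}\{f_I(x):|I|\le\ell\}$ do not depend on $x$. Its \emph{weights} are then $\nu_j=\min\{\ell:n_\ell\ge j\}$, $j=1,\dots,n$. The rank assumptions of~\cite{GZ} correspond to equiregular systems with $r=2$.

An \emph{admissible pair} $(z,v)$ on a time interval consists of an integrable input $v$ and a corresponding solution $z$ of~\eqref{sys}. Its \emph{length} is $\int\|v\|dt$, and its \emph{loss} is $\int\big(J(t,z(t))+\|v(t)\|\big)dt$. The loss on $[0,T]$ is denoted by $V_T(z,v)$. The sub-Riemannian distance $d(x,z)$ is the infimum of the lengths of admissible pairs joining $x$ to $z$.

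\begin{definition}
Let $p>1$, $\sigma\ge1$, $R>0$. The class $\mathcal J(p,\sigma,R)$ consists of all Borel functions $J:[0,\infty)\times\R^n\to[0,\infty)$ for which there are $\theta(t)\in\mathbb B_R$ and $\beta(t)\in[0,R]$ with
\begin{equation}\label{J}
\sigma^{-1}\big(\|x-\theta(t)\|^p+\beta(t)\big)\le J(t,x)\le\sigma\big(\|x-\theta(t)\|^p+\beta(t)\big)\quad\text{for all }t,x .
\end{equation}
\end{definition}

\begin{definition}
A \emph{word} is a finite sequence $w=(a_1,\dots,a_N)$ of vectors in $\R^m$. To \emph{execute} $w$ is to apply successively the inputs $a_i/\|a_i\|$ for the times $\|a_i\|$, skipping zero letters. The state reached from $x$ is denoted by $x\cdot w$, and $\lambda w=(\lambda a_1,\dots,\lambda a_N)$. The finite set $\W_N$ consists of the words with $N$ letters $a_i\in N^{-2}\mathbb Z^m$, $\|a_i\|\le1/N$.
\end{definition}

To \emph{retrace} a motion is to apply the negatives of its nonzero inputs in reverse order. This restores the state exactly and requires no knowledge of the $f_i$.

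\subsection{Problem statement \& Main idea}

For an initial state $x^0$, let $V_T^*=\inf\{V_T(z,v):z(0)=x^0\}$. The input $v$ in this infimum may be arbitrarily large and may depend on $T$ and on the whole function $J$.

\begin{problem}\label{prob}
Find a causal controller that observes $J$ only through $y(t)=J(t,x(t))$, and a constant $C$, such that $V_T(x,u)\le CV_T^*$ for all $T>0$, $x^0\in\mathbb B_R$, and $J\in\mathcal J(p,\sigma,R)$.
\end{problem}

The points that can be reached from $x$ with length $\lambda$ form a curved box with side lengths $S_1(x,\lambda)\ge\dots\ge S_n(x,\lambda)$. We build procedures $\A_0,\dots,\A_n$ such that $\A_j$ is optimal up to a constant as long as errors of size $S_{j+1}$ are too small to matter. The procedure $\A_j$ uses $\A_{j-1}$ in two ways.

(1) \underline{Listening.} It runs $\A_{j-1}$ until errors of size $S_j$ begin to matter. Up to that moment the incurred loss $B$ was unavoidable, up to a constant. The number $B$ also tells how far to search.

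(2) \underline{Trials.} It restarts $\A_{j-1}$ from finitely many points at distances of order $B$, and accepts a point from which $\A_{j-1}$ runs equally long at a much smaller loss. The trials are so long that a change of $J$ can mislead them only by charging the competing trajectory a fixed fraction of $B$.

\begin{remark}
The offset $\beta$ is unknown to the controller and is counted in both losses. It cannot be subtracted from them. Otherwise the controller would have to rest forever under the cost $1+\|x-x^0\|^p$, and hence also under $\|x-\theta\|^p$ with $\|\theta-x^0\|=1$.
\end{remark}

\section{Main results}\label{sec_main}

\subsection{Control design}

Let $F_\lambda(x)$ be the matrix with the columns $\lambda^{|I|}f_I(x)$, $|I|\le r$. For $j=1,\dots,n$ and $\lambda>0$ we use one of the following two families:
\begin{subequations}
\begin{align}
S_j(x,\lambda)&=\text{the $j$-th largest singular value of }F_\lambda(x),\label{Sa}\\
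S_j(x,\lambda)&=\lambda^{\nu_j}\quad\text{(for equiregular systems)}.\label{Sb}
\end{align}
\end{subequations}
In both cases $S_{n+1}=0$. Note that the controller can compute its own loss by integrating $y+\|u\|$.

The procedure $\A_0$ applies $u=0$. For $j=1,\dots,n$, the procedure $\A_j$ has parameters $\eta_j\in(0,1)$, $K_j\ge1$, $N_j\in\mathbb N$. It repeats the following \emph{phase} until it is stopped from outside.

\begin{itemize}
\item \emph{Listening.} Let $\bar x$ be the current state. Start $\A_{j-1}$, and let $B(t)$ be its loss during its first $t$ units of time. Stop it after the least time $\tau$ for which
\begin{equation}\label{stop}
\tau\,\frac{S_j(\bar x,B(\tau))^p}{B(\tau)}=\eta_j ,
\end{equation}
where the quotient is zero if $B(\tau)=0$. If there is no such $\tau$, listening continues. Put $B=B(\tau)$, and call the state reached the \emph{base point}.

\item \emph{Trials.} Take the words $w\in\W_{N_j}$ in a fixed order. Execute $(B/\eta_j^2)w$ and start $\A_{j-1}$ anew. If it runs for the time $\tau$ with loss less than $B/K_j$, the trial is \emph{accepted}, and the phase ends at the state then reached. Otherwise stop it when its loss equals $B/K_j$, retrace to the base point, and take the next word. If no trial is accepted, the phase ends at the base point.
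\end{itemize}

The loss of a procedure includes that of all operations nested in it. Stopping a procedure stops these operations as well.

The controller has two more parameters, $\bar\lambda>0$ and $N_0\in\mathbb N$. It alternates between runs and surveys, beginning with a run.

\begin{itemize}
\item A \emph{run} starts $\A_n$ anew and stops it when its loss reaches $\bar\lambda$.
\item A \emph{survey} executes $N_0w$ for each $w\in\W_{N_0}$, rests for one unit of time while recording $\int y\,dt$, and retraces. Finally it moves to the first of these points with the smallest record.
\end{itemize}

The state and the vector fields enter only through $S_j$ in~\eqref{stop}. With~\eqref{Sa} the controller has the same information as in~\cite{GZ}. With~\eqref{Sb} it uses nothing but the scalar signal $y$.

\subsection{Optimality and stability conditions}

\begin{theorem}\label{thm_main}
Let system~\eqref{sys} be smooth and complete and satisfy~\eqref{rank}, and let $p>1$, $\sigma\ge1$, $R>0$. Define $S_j$ by~\eqref{Sa} or, if the system is equiregular, by~\eqref{Sb}. Then there are values of the parameters and a constant $C$ with the following property. For every $J\in\mathcal J(p,\sigma,R)$ and $x^0\in\mathbb B_R$, the closed-loop trajectory is defined and bounded on $[0,\infty)$, the input is piecewise constant with $\|u(t)\|\le1$, and
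\begin{equation}\label{main}
V_T(x,u)\le C\big(V_T(z,v)+d(x^0,z(0))\big)
\end{equation}
for every $T>0$ and every admissible pair $(z,v)$ on $[0,T]$. In particular, $V_T(x,u)\le CV_T^*$.
\end{theorem}

The proof is in Appendix~B.

\begin{remark}
The parameters are chosen in the order $\eta_1,K_1,N_1,\dots,\eta_n,K_n,N_n,\bar\lambda,N_0$. Given the previous ones, it suffices to take $\eta_j$ and $\bar\lambda$ small enough and the others large enough. The thresholds and $C$ depend on the plant and on $p,\sigma,R$.

The class $\mathcal J(p,\sigma,R)$ is invariant under rescaling of time. Hence Problem~\ref{prob} is also solved for the index $\int(J+\varepsilon\|u\|)dt$, with $\|u\|\le1/\varepsilon$ and the same $C$ for all $\varepsilon>0$.
\end{remark}

Each choice of $(z,v)$ in~\eqref{main} gives a performance bound for the same controller. Here are two of them.

\begin{corollary}\label{cor}
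Under the conditions of Theorem~\ref{thm_main}, let $\beta\equiv0$. There is a constant $C'$ for which the following holds.
\begin{itemize}
\item[(a)] If $\theta(t)\equiv x^*$, then $\|x(t)-x^*\|\le C'\|x^0-x^*\|^{1/r}$ for all $t\ge0$, and $x(t)\to x^*$ along a path of finite length.
\item[(b)] If $\theta$ is Lipschitz continuous with a constant $L\in(0,1]$, then
$$\limsup_{T\to\infty}\frac{V_T(x,u)}{T}\le C'L^{pr/(pr+r-1)} .$$
\end{itemize}
\end{corollary}

\begin{proof}
We use the bound $d(x,z)\le C\|x-z\|^{1/r}$ from Lemma~\ref{lem_nsw}.

(a) The choice $z\equiv x^*$ gives $\int_0^\infty(J+\|u\|)dt\le Cd(x^0,x^*)$. As the trajectory is bounded, this yields the estimate and the existence of $\lim x(t)$. The limit is $x^*$ because $\int_0^\infty J\,dt<\infty$.

(b) Let $z$ move very quickly to the current point $\theta(t)$ once in every $h/L$ units of time, and rest in between. Its average loss is at most $C(h^p+Lh^{1/r-1})$. Take $h=L^{r/(pr+r-1)}$.
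\end{proof}

Part (a) is Lyapunov stability and attractivity of $x^*$, with the controller started from its initial configuration. In part (b) the curve $\theta$ need not be admissible, and the controller does not know $L$.

For unconstrained motion and fully revealed convex costs, the competitive ratio can be bounded in terms of the dimension alone~\cite{BLLS,AGGT,Sel}. A single nonholonomic constraint destroys this. Consider the Brockett integrator
\begin{equation}\label{bro}
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_2u_1-x_1u_2 .
\end{equation}

\begin{theorem}\label{thm_neg}
For every $\Gamma\ge1$ there are $\sigma$ and $T$ with the following property. Take any deterministic controller for~\eqref{bro} with $x^0=0$ whose input on $[0,t]$ is integrable and is determined by the functions $J(s,\cdot)$, $s\le t$. Then there is a cost $J\in\mathcal J(2,\sigma,2)$, strongly convex in $x$ and with minimal value zero at all times, such that
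$$V_T(x,u)>\Gamma\,(V_T^*+1).$$
\end{theorem}

The proof is in Appendix~C.

\section{Example}\label{sec_ex}

System~\eqref{bro} is equiregular with weights $(1,1,2)$. For $p=2$, the stopping rules~\eqref{stop} become
$$\tau B=\eta_1,\qquad\tau B=\eta_2,\qquad\tau B^3=\eta_3 .$$
If the error has size $h$, then $B$ is of order $h^2\tau$. So the first two procedures act on the time scale $h^{-1}$, and the third on the time scale $h^{-3/2}$. By Corollary~\ref{cor}, a minimizer with zero cost that drifts in any direction at speed $L\le1$ is followed with average loss $O(L^{4/5})$.

These time scales are forced on every solution of Problem~\ref{prob}. To see this, note that a path of~\eqref{bro} of length $\ell$ from $x$ to $x'$ satisfies
\begin{equation}\label{area}
|x_1-x_1'|\le\ell,\qquad|x_3-x_3'+x_2x_1'-x_1x_2'|\le\ell^2/2 .
\end{equation}
Indeed, the second expression equals $\big|\int\big((x_2(t)-x_2)u_1-(x_1(t)-x_1)u_2\big)dt\big|$.

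Let $J=\|x\|^2$ and $x^0=(0,0,h)$, and let $T$ be the time needed to halve $\|x\|$. By resting at $x^0$ or moving quickly to $0$, we get $V_T^*\le\min\{h^2T,C\sqrt h\}$. On the other hand, $V_T(x,u)\ge\max\{\sqrt h,h^2T/4\}$ by~\eqref{area}. A constant ratio therefore makes $T$ of order $h^{-3/2}$. For $x^0=(h,0,0)$ the same argument gives the order $h^{-1}$. Thus the separation of the time scales must grow without bound as the optimum is approached.

\section{Conclusions \& Future work}\label{sec_concl}

For costs satisfying~\eqref{J} and a path length penalty, measuring only the current value of the cost loses at most a constant factor against complete knowledge of the future. This holds for every degree of nonholonomy. The constant produced by our nested searches is very large, and its true dependence on $n$, $r$, and $\sigma$ is unknown. We also do not know whether the model and the state can be dispensed with at singular points. Other control penalties, systems with drift, and costs that depend on only part of the state are not covered.

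\appendix

\section{Auxiliary results}

In this section $Q\subset\R^n$ is compact. The constants $C$ and $\lambda_*>0$ depend only on $Q$ and the system, and $C$ may change from line to line. The first lemma restates the equivalence of the distances introduced by Nagel, Stein, and Wainger. All sums are over $|I|\le r$.

\begin{lemma}[\cite{NSW}]\label{lem_nsw}
For $x\in Q$ and $0<\lambda\le\lambda_*$, the following holds.
\begin{itemize}
\item[(a)] If $d(x,z)\le\lambda$, then $z=e^Yx$, where $Y=\sum c_I\lambda^{|I|}f_I$ with constants $|c_I|\le C$.
\item[(b)] If $\gamma(0)=x$ and $\dot\gamma=\sum c_I(t)\lambda^{|I|}f_I(\gamma)$ on $[0,1]$ with $|c_I(t)|\le1$, then $d(x,\gamma(1))\le C\lambda$.
\item[(c)] $d(x,z)\le C\|x-z\|^{1/r}$ for all $z\in Q$.
\end{itemize}
\end{lemma}

Part (c) of the next lemma is the geometric core of the proof. It says that an error of size $S_j(x,\lambda)$ can be removed with length $O(\lambda)$, up to a remainder governed by the next axis.

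\begin{lemma}\label{lem_S}
Both families \eqref{Sa} and \eqref{Sb} have the following properties for $x\in Q$, $1\le j\le n$, $\lambda>0$, and $0<\Lambda\le\lambda_*$.
\begin{itemize}
\item[(a)] $aS_j(x,\lambda)\le S_j(x,a\lambda)\le a^rS_j(x,\lambda)$ for $a\ge1$.
\item[(b)] If $d(x,z)\le\Lambda$, then $\|x-z\|\le CS_1(x,\Lambda)$ and $C^{-1}\le S_j(z,\Lambda)/S_j(x,\Lambda)\le C$.
\item[(c)] If $d(x,z)\le\Lambda$ and $\|x-z\|\le S_j(x,\lambda)$, then there is a point $\xi$ with
$$d(x,\xi)\le C\lambda,\qquad\|\xi-z\|\le CS_{j+1}(x,\Lambda).$$
\end{itemize}
\end{lemma}

\begin{proof}
We first treat~\eqref{Sa}. Part (a) follows from $F_{a\lambda}=F_\lambda\operatorname{diag}(a^{|I|})$.

(b) Put $X_I=\Lambda^{|I|}f_I$. By Lemma~\ref{lem_nsw}(a), $z=e^Yx$ with $Y=F_\Lambda(\cdot)c$ and $\|c\|\le C$. The Lipschitz constant of $Y$ near $Q$ is $O(\Lambda)$. For small $\lambda_*$, Gr\"onwall's inequality therefore gives
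\begin{equation}\label{chord}
\|z-x-Y(x)\|\le\tfrac12\|Y(x)\| .
\end{equation}
This proves the first assertion.

If $|I|+|I'|\le r$, the Jacobi identity expresses $[f_I,f_{I'}]$ through the brackets of length $|I|+|I'|$ with constant coefficients. Otherwise~\eqref{rank} expresses it through the brackets of length at most $r$ with smooth coefficients. Hence $[Y,X_I]=\sum_{I'}b_{II'}X_{I'}$, where the functions $b_{II'}$ are bounded near $Q$ uniformly in $\Lambda\le1$. At a fixed point $\zeta$, the vectors $Z_I(t)=((e^{tY})_*X_I)(\zeta)$ solve the linear system
$$\dot Z_I=-\sum_{I'}b_{II'}(e^{-tY}\zeta)Z_{I'},\qquad Z_I(0)=X_I(\zeta).$$
Consequently, near $Q$,
\begin{equation}\label{push}
(e^{tY})_*X_I=\sum_{I'}m_{II'}(t,\cdot)X_{I'},\qquad|m_{II'}|\le C\quad\text{for }|t|\le1 .
\end{equation}
For $t=1$ this reads $De^Y(x)F_\Lambda(x)=F_\Lambda(z)M$ with $\|M\|\le C$. Since $De^Y(x)$ has a bounded inverse, $S_j(x,\Lambda)\le CS_j(z,\Lambda)$. Taking $t=-1$ gives the converse inequality.

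(c) We claim that there are constants $\varepsilon\in(0,1)$ and $C_1$ such that, if $d(x,z)\le\Lambda$ and $\|x-z\|\le\varepsilon S_j(x,\Lambda)$, then some point $z'$ satisfies
\begin{equation}\label{half}
d(x,z')\le\Lambda/2,\qquad\|z'-z\|\le C_1S_{j+1}(x,\Lambda).
\end{equation}
Take $Y$ and $c$ as above. Write $c=c'+c''$, where $c'$ is the orthogonal projection of $c$ onto the span of the first $j$ right singular vectors of $F_\Lambda(x)$. Let $Y=Y'+Y''$ be the corresponding decomposition. The vectors $Y'(x)$ and $Y''(x)$ are orthogonal, and $\|Y(x)\|\le2\varepsilon S_j(x,\Lambda)$ by~\eqref{chord}. Thus
$$\|c'\|\le2\varepsilon,\qquad\|Y''(x)\|\le CS_{j+1}(x,\Lambda).$$
Put $\gamma(t)=e^{tY}(e^{-tY''}x)$ and $z'=\gamma(1)$. Since $(e^{tY})_*Y=Y$, we have $\dot\gamma=((e^{tY})_*Y')(\gamma)$. By~\eqref{push}, $\dot\gamma$ is a combination of the $X_I(\gamma)$ with coefficients of size at most $C\varepsilon$. Lemma~\ref{lem_nsw}(b) gives $d(x,z')\le C\varepsilon^{1/r}\Lambda\le\Lambda/2$ for small $\varepsilon$. Moreover,
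$$\|z'-z\|\le C\|e^{-Y''}x-x\|\le C\|Y''(x)\| .$$
This proves~\eqref{half}.

Now let $x,z$ be as in (c), and put $\rho=2C_1S_{j+1}(x,\Lambda)$. If $\|x-z\|\le\rho$, take $\xi=x$. Otherwise let $z_0=z$ and $\Lambda_i=2^{-i}\Lambda$. As long as $\Lambda_i\ge2\lambda/\varepsilon$, obtain $z_{i+1}$ from $z_i$ by~\eqref{half} at the scale $\Lambda_i$. This is legitimate because, by induction and (a), $d(x,z_i)\le\Lambda_i$ and
$$\|z_i-z\|\le C_1\sum_{l<i}S_{j+1}(x,\Lambda_l)\le\rho,\qquad
\|x-z_i\|\le2S_j(x,\lambda)\le\varepsilon S_j(x,\Lambda_i).$$
The last point $z_i$ has $d(x,z_i)<2\lambda/\varepsilon$ and serves as $\xi$.

Finally, let the system be equiregular and $\lambda\le1$. The columns of $F_\lambda(x)$ with $|I|<\nu_j$ have rank less than $j$, and the other columns are $O(\lambda^{\nu_j})$. The columns with $|I|\le\nu_j$ have rank at least $j$ and carry factors at least $\lambda^{\nu_j}$. So the $j$-th singular value is comparable to $\lambda^{\nu_j}$, uniformly on compact sets. This transfers (b) and (c) to~\eqref{Sb}, since (c) is trivial for $\lambda\ge\Lambda$. Part (a) is obvious for~\eqref{Sb}.
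\end{proof}

\begin{lemma}\label{lem_net}
Let $\varepsilon\in(0,1)$. There is $\lambda(\varepsilon)>0$ such that the following holds for all sufficiently large $N$ and all $x\in Q$.
\begin{itemize}
\item[(a)] If $d(x,\xi)<\lambda\le\lambda(\varepsilon)$, then $d(x\cdot(\lambda w),\xi)\le\varepsilon\lambda$ for some $w\in\W_N$.
\item[(b)] If $\xi\in Q$, then $\|x\cdot(Nw)-\xi\|\le\varepsilon$ for some $w\in\W_N$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The signature of an input is the collection of its iterated integrals of orders at most $r$. Under concatenation, signatures form the free nilpotent group of step $r$. The sub-Riemannian distance of this group induces its usual topology, and closed balls are compact~\cite[Ch.~7]{FV}.

Consider inputs $v$ on $[0,1]$ with $\|v\|\le1$. Average $v$ over $N$ equal intervals and round the values towards zero to $N^{-1}\mathbb Z^m$. The result is a reparametrized word of $\W_N$, and it converges to $v$ in $L^1$ as $N\to\infty$, so the signatures converge. By total boundedness, for all large $N$ the signature of every such $v$ is at distance less than $\varepsilon/2$ from that of some $w\in\W_N$. In other words, $v$ has the same signature as $w$ followed by an input $v'$ of length less than $\varepsilon/2$.

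Choose $v$ so that $\lambda v$ steers $x$ to $\xi$. Let $\xi'$ be the point reached from $x$ by $\lambda w$ followed by $\lambda v'$. The Chen--Fliess expansions of $\xi$ and $\xi'$ agree up to order $r$, so $\|\xi-\xi'\|\le C\lambda^{r+1}$. By Lemma~\ref{lem_nsw}(c) on a neighborhood of $Q$, we have $d(\xi,\xi')\le C\lambda^{1+1/r}\le\varepsilon\lambda/2$ for small $\lambda$.

(b) By the Chow--Rashevskii theorem, any two points are joined by a word, and we may subdivide its letters so that their norms are at most one. By continuity and compactness, finitely many such words serve all pairs in $Q\times Q$ with accuracy $\varepsilon/2$. Round their letters towards zero to $N^{-1}\mathbb Z^m$ and append zero letters. For large $N$ this moves the endpoints by at most $\varepsilon/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm_main}}

Steps 1--4 prove an estimate for $\A_j$ by induction on $j$. Step 5 deduces the theorem from the case $j=n$.

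\medskip\noindent
\underline{\emph{Step 0.}} \emph{Notations and elementary facts.}
By~\eqref{J}, for all $t,x,z$,
\begin{equation}\label{tri}
\|x-z\|^p\le C\big(J(t,x)+J(t,z)\big),\qquad J(t,x)\le C\big(J(t,z)+\|x-z\|^p\big).
\end{equation}
Put
$$R_1=R+\big(\sigma^2((R+1)^p+R)\big)^{1/p},\qquad Q_j=\mathbb B_{R_1+n-j},\qquad Q=\mathbb B_{R_1+n+3}.$$
We apply Appendix~A to this $Q$. In Steps 1--4 all lengths are so small that the trajectories considered move by less than one in the Euclidean norm and remain in $Q$, where $J$ is bounded.

By Lemma~\ref{lem_S}(a) and $p>1$, the function $S_j(\bar x,B)^p/B$ is continuous and increasing in $B$, and it tends to zero with $B$. So the stopping time in~\eqref{stop} is well defined. It is bounded below by a positive constant as long as $B\le1$ and $\bar x\in Q$. By induction on $j$, each procedure then switches finitely often on bounded time intervals, and $\|u\|\in\{0,1\}$.

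Given an admissible pair $(z,v)$ of small length, a time $s$, and a point $\xi$ with $\|\xi-z(s)\|\le1$, we call the solution $\tilde z$ with input $v$ and $\tilde z(s)=\xi$ a \emph{shift} of $z$. Gr\"onwall's inequality gives
\begin{equation}\label{shift}
\|\tilde z(s')-z(s')\|\le2\|\xi-z(s)\|\quad\text{for all }s' .
\end{equation}

\medskip\noindent
\underline{\emph{Step 1.}} \emph{The induction claim and its base.}

\begin{statement}\label{st_ind}
For $j=0,\dots,n$ there are parameters of $\A_1,\dots,\A_j$ and constants $C_j\ge1$, $\lambda_j>0$ with the following property. Let $\A_j$ start at a time $t_0$ from $x^0\in Q_j$, and let its loss on $[t_0,t_0+t]$ be $V\in(0,\lambda_j]$. Let $(z,v)$ be an admissible pair on this interval with loss $A$, and let $\|\xi-z(t_0)\|\le1$. Then
\begin{equation}\label{ind}
V\le C_j\Big(d(x^0,\xi)+t\|\xi-z(t_0)\|^p+A+t\,S_{j+1}(x^0,V)^p\Big).
\end{equation}
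\end{statement}

The inequality is trivial if $d(x^0,\xi)+A>V$. Otherwise we may shift $z$ to start from $\xi$. By~\eqref{tri} and~\eqref{shift}, the shifted pair has loss at most $C(A+t\|\xi-z(t_0)\|^p)$. It is therefore enough to prove~\eqref{ind} when
\begin{equation}\label{red}
\xi=z(t_0),\qquad D+A\le V,\qquad\text{where }D=d(x^0,z(t_0)).
\end{equation}
Then all points $x(s)$ and $z(s)$ lie within the $d$-distance $V$ of $x^0$.

For $j=0$ the plant rests at $x^0$, and $\|x^0-z(s)\|\le CS_1(x^0,V)$ by Lemma~\ref{lem_S}(b). Integrating the second inequality in~\eqref{tri} gives~\eqref{ind}.

\medskip\noindent
\underline{\emph{Step 2.}} \emph{The loss incurred in listening is unavoidable.}
Let $j\ge1$, assume Statement~\ref{st_ind} for $j-1$, and assume~\eqref{red}. We write $\eta,K,N$ for $\eta_j,K_j,N_j$. Below, $C$ may depend on the data and on the parameters of the lower levels. The constants $C_\eta$ may also depend on $\eta$, and $C_*$ on $\eta,K,N$. The number $\lambda_j$ is chosen last. It is so small that the induction hypothesis applies to every call of $\A_{j-1}$, and the lemmas apply at all scales up to $3\lambda_j/\eta^2$.

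Put $\rho=S_{j+1}(x^0,V)$, which is arbitrarily small for small $\lambda_j$. By Lemma~\ref{lem_S}(a,b),
\begin{equation}\label{rho}
d(x(s),z(s))\le2V,\qquad S_{j+1}(x(s),2V)\le C\rho\qquad\text{for all }s\in[t_0,t_0+t].
\end{equation}
Number the phases of $\A_j$ in this interval by $k=1,2,\dots$; the last one may be incomplete. Let $t_k$ be the duration of phase $k$, let $B_k$ be the loss of its listening stage, and let $A_k$ be the loss of $(z,v)$ during the phase. For the last phase only the executed part is counted. Put
$$a_k=A_k+t_k\rho^p .$$
Words are executed and retraced at unit speed, and $J$ is bounded. Hence the loss of phase $k$ is at most $C_*B_k$. We shall prove that
\begin{equation}\label{rec}
B_1\le C(D+a_1),\qquad B_{k+1}\le\tfrac12B_k+C_*(a_k+a_{k+1}).
\end{equation}
Summation then gives $V\le C_*\sum B_k\le C_*(D+A+t\rho^p)$, which is~\eqref{ind}.

Let phase $k$ start at the time $s_k$. By~\eqref{stop}, the executed part of its listening stage has a duration $\tau'\le t_k$ with $\tau'S_j(x(s_k),B_k)^p\le\eta B_k$. Take $\eta\le1/(2C_{j-1})$. Then the last term of~\eqref{ind} for $\A_{j-1}$ can be absorbed into the left-hand side, and we obtain
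\begin{equation}\label{listen}
B_k\le C\big(d(x(s_k),\xi)+t_k\|\xi-z(s_k)\|^p+A_k\big)\quad\text{whenever }\|\xi-z(s_k)\|\le1 .
\end{equation}
This is also trivially true if $B_k=0$. For $k=1$ and $\xi=z(t_0)$ it gives the first inequality in~\eqref{rec}.

\medskip\noindent
\underline{\emph{Step 3.}} \emph{A small loss over the time $\tau$ locates the competing trajectory.}
Fix a completed phase $k$ with initial state $\bar x$ and listening time $\tau$, and write $B=B_k>0$, $a=a_k$. During listening the state is within the $d$-distance $B$ of $\bar x$. During the whole phase it is within $3B/\eta^2$. By Lemma~\ref{lem_S}(a,b),
\begin{equation}\label{comp}
\Gamma^{-1}\le\frac{S_j(x(s),B)}{S_j(\bar x,B)}\le\Gamma ,
\end{equation}
with $\Gamma=C$ during listening and $\Gamma=C_\eta$ during the whole phase.

\begin{statement}\label{st_cert}
Let $\mathcal I$ be an interval of length $\tau$ in the phase on which the loss of the plant is at most $b>0$ and~\eqref{comp} holds. Put $\mu=\Gamma\big((b+a)/(\eta B)\big)^{1/p}$. Then there is a shift $\tilde z$ of $z$ such that, for all $s\in\mathcal I$ and all times $s'$ of the phase,
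$$\|\tilde z(s')-z(s')\|\le C\rho,\qquad d(x(s),\tilde z(s'))\le C\max\{\mu,\mu^{1/r}\}B+b+a .$$
\end{statement}

Indeed, at some time $s^*\in\mathcal I$ we have $J(s^*,x(s^*))+J(s^*,z(s^*))\le(b+a)/\tau$. By~\eqref{stop}, $1/\tau=S_j(\bar x,B)^p/(\eta B)$. Now~\eqref{tri}, \eqref{comp}, and Lemma~\ref{lem_S}(a) give
$$\|x(s^*)-z(s^*)\|\le C\mu S_j(x(s^*),B)\le S_j(x(s^*),\lambda),\qquad\lambda=C\max\{\mu,\mu^{1/r}\}B .$$
By Lemma~\ref{lem_S}(c) with $\Lambda=2V$ and by~\eqref{rho}, there is a point $\xi$ with $d(x(s^*),\xi)\le C\lambda$ and $\|\xi-z(s^*)\|\le C\rho$. Let $\tilde z$ be the shift through $\xi$ at the time $s^*$. The first estimate follows from~\eqref{shift}. The second holds because $x$ has length at most $b$ on $\mathcal I$, and $\tilde z$ has length at most $a$ in the phase.

\medskip\noindent
\underline{\emph{Step 4.}} \emph{Either $B_k$ is halved, or it is paid for by $a_k$.}
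Apply Statement~\ref{st_cert} to the listening stage, with $b=B$ and $\Gamma=C$. We get a shift $\tilde z$ within $C\rho$ of $z$ such that the base point $x^{\rm b}$ satisfies
\begin{equation}\label{base}
d(x^{\rm b},\tilde z(s'))\le C(B+a)/\eta\quad\text{throughout the phase.}
\end{equation}
Fix $\eta$ so small that, in addition, the right-hand side is less than $B/\eta^2$ whenever $a\le B$. There are two cases.

\smallskip
\emph{Case 1: $a\ge K^{-p}B$.} The phase ends within the $d$-distance $2B/\eta^2$ of $x^{\rm b}$. Apply~\eqref{listen} to phase $k+1$ with $\xi=\tilde z(s_{k+1})$. Together with~\eqref{base}, this gives
$$B_{k+1}\le C_\eta(B+a)+Ca_{k+1}\le C_*(a_k+a_{k+1}).$$

\emph{Case 2: $a<K^{-p}B$.} We first show that some trial is accepted. Apply Lemma~\ref{lem_net}(a) with $\lambda=B/\eta^2$ and $\varepsilon=\eta^2K^{-p}$. If $N$ is large enough in terms of $\eta$ and $K$, there is a word $w\in\W_N$ for which $x'=x^{\rm b}\cdot((B/\eta^2)w)$ satisfies $d(x',\tilde z(s_k))\le K^{-p}B$. Since $\tilde z$ has length at most $a$ in the phase, $d(x',\tilde z(s'))\le2K^{-p}B$ at all times of the phase.

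Suppose that the trial of $w$ takes place and is not accepted. Then $\A_{j-1}$, started from $x'$, incurs the loss $B/K$ within a time at most $\tau$. Apply~\eqref{ind} to this call, taking for $\xi$ the position of $\tilde z$ at its start. Since $A_k+\tau\rho^p\le a$, we get
$$\frac BK\le C\Big(K^{-p}B+\tau S_j(x',B/K)^p\Big)\le CK^{-p}\Big(B+\tau S_j(x',B)^p\Big)\le C_\eta K^{-p}B .$$
Here we used Lemma~\ref{lem_S}(a), then~\eqref{comp} and~\eqref{stop}. As $p>1$, this is impossible for large $K$. Hence the trial of $w$ or an earlier one is accepted.

Apply Statement~\ref{st_cert} to the call of $\A_{j-1}$ in the accepted trial, with $b=B/K$ and $\Gamma=C_\eta$. Then $\mu\le C_\eta K^{-1/p}$. This call ends at the time $s_{k+1}$, so we obtain a point $\xi$ with
$$\|\xi-z(s_{k+1})\|\le C\rho,\qquad d(x(s_{k+1}),\xi)\le C_\eta K^{-1/(pr)}B .$$
By~\eqref{listen}, $B_{k+1}\le C_\eta K^{-1/(pr)}B+Ca_{k+1}\le\frac12B_k+Ca_{k+1}$ for large $K$.

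\smallskip
Both requirements on $K$ are independent of $N$. So $\eta$, $K$, $N$, and $\lambda_j$ can be chosen in this order. This proves~\eqref{rec} and Statement~\ref{st_ind}.

\medskip\noindent
\underline{\emph{Step 5.}} \emph{Runs and surveys.}
Take $\bar\lambda\le\lambda_n$ so small that a run started in $Q_n=\mathbb B_{R_1}$ stays in $\mathbb B_{R_1+1}$. Since $S_{n+1}=0$, Statement~\ref{st_ind} says that the loss $V$ of any initial part of such a run, started at a time $t_0$, satisfies
\begin{equation}\label{run}
V\le C_n\big(d(x(t_0),z(t_0))+A\big),
\end{equation}
where $A$ is the loss of $(z,v)$ on the same interval.

Let $\varepsilon\in(0,1)$ be specified below, and choose $N_0$ by Lemma~\ref{lem_net}(b). A survey started in $\mathbb B_{R_1+1}$ visits a point of $\mathbb B_1$, whose record is at most $\sigma((R+1)^p+R)$. By~\eqref{J}, the selected point then lies in $\mathbb B_{R_1}$. Thus every run starts in $\mathbb B_{R_1}$. Surveys use finitely many words and start in a compact set, so the whole trajectory is bounded, and the loss of a survey is bounded by a constant. Each survey lasts at least one unit of time, so the trajectory is defined on $[0,\infty)$.

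Consider a survey that ends at a time $t_0$, and let $a$ be the loss of $(z,v)$ during it. Suppose that $a$ is smaller than a suitable constant. At some moment of the survey $J(t,z(t))\le a$, so $z(t)\in\mathbb B_{R+1}$. Since $z$ has length at most $a$, it stays in $\mathbb B_{R+2}$ and within $Ca$ of $z(t_0)$. The survey visits a point within $\varepsilon$ of $z(t_0)$, and by~\eqref{tri} the record there is at most $C(\varepsilon^p+a)$. The record at the selected point is no larger. Using~\eqref{tri} again and Lemma~\ref{lem_nsw}(c), we obtain
$$d(x(t_0),z(t_0))\le C\big(\varepsilon^{1/r}+a^{1/(pr)}\big),$$
with $C$ independent of $\varepsilon$ and $N_0$. Fix $\varepsilon$ so that $C_nC\varepsilon^{1/r}\le\bar\lambda/2$. Then~\eqref{run} with $V=\bar\lambda$ gives the following.

\begin{statement}\label{st_glob}
There is $c>0$ such that every admissible pair has loss at least $c$ on any interval that consists of a survey and the subsequent completed run.
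\end{statement}

Let $G$ be the number of runs completed by the time $T$. If $G=0$, then~\eqref{main} is~\eqref{run}. If $G\ge1$, then $V_T(x,u)\le CG$. In this case~\eqref{run} for the first run gives $\bar\lambda\le C_n\big(d(x^0,z(0))+V_T(z,v)\big)$, while Statement~\ref{st_glob} gives $c(G-1)\le V_T(z,v)$. These three inequalities imply~\eqref{main}. \qed

\section{Proof of Theorem~\ref{thm_neg}}

We use two convex sets to force the controller near a prescribed finite set, and then apply the averaging argument of~\cite{MMS}. Fix integers $k\ge8\Gamma+1$ and $M>k(16\Gamma+2)$. Put $P_0=\{1/k,2/k,\dots,1\}$ and $\gamma=1/(4k)$. We shall choose $\varepsilon\in(0,1)$ small, then $\kappa>0$ small, both independently of the controller. Let $H=\lceil\varepsilon^{-3/4}\rceil$.

\medskip\noindent
\underline{\emph{Step 1.}} \emph{The costs.}
For nonempty $P\subset P_0$ define the convex sets
$$\mathcal C_P=\operatorname{conv}\{(s,0,\varepsilon s^2):s\in P\},\qquad\mathcal C=\{(s,\varepsilon s,0):0\le s\le1\}.$$
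The segment $\mathcal C$ is an admissible curve of~\eqref{bro}. For $s\in P$, the points $(s,0,\varepsilon s^2)\in\mathcal C_P$ and $(s,\varepsilon s,0)\in\mathcal C$ are joined by a path of length $\varepsilon s$ with $u_1=0$.

With each set $\mathcal K$ of these two types we associate a point $\theta\in\mathcal K\subset\mathbb B_2$ and the cost
$$\kappa\|x-\theta\|^2+\kappa^{-1}\dist(x,\mathcal K)^2,$$
where $\dist$ is the Euclidean distance. This cost is strongly convex and satisfies~\eqref{J} with $p=2$, $\beta=0$, and $\sigma=\kappa+\kappa^{-1}$. A \emph{stage with the set $P$} presents the costs of $\mathcal C_P$ and of $\mathcal C$, in this order and for one unit of time each, $H$ times in a row.

\medskip\noindent
\underline{\emph{Step 2.}} \emph{If the loss in a stage is less than $M$, then $\dist(x_1(t),P)\le\gamma$ at some moment of the stage.}
For $x\in\mathcal C_P$, the number $x_3/\varepsilon-x_1^2$ is the variance of a probability distribution on $P$ with mean $x_1$. It is therefore at least $\dist(x_1,P)^2$. Hence, for $x\in\mathcal C_P$ and $x'\in\mathcal C$,
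\begin{equation}\label{gap}
x_3-x_3'+x_2x_1'-x_1x_2'\ge\varepsilon\big(\dist(x_1,P)^2-|x_1-x_1'|\big).
\end{equation}
If the loss is less than $M$, then in each unit interval the state comes within $\sqrt{\kappa M}$ of the current set. Suppose that $\dist(x_1(t),P)>\gamma$ throughout the stage. Let $\ell$ be the length of the path from such a visit near $\mathcal C_P$ to the next one near $\mathcal C$. By~\eqref{area} and~\eqref{gap},
$$\ell^2/2+\varepsilon\ell\ge\varepsilon\gamma^2-C\sqrt{\kappa M}\ge\varepsilon\gamma^2/2$$
for small $\kappa$. If $\sqrt\varepsilon\le\gamma/2$, this implies $\ell\ge\gamma\sqrt\varepsilon/2$. The loss in the stage is then at least $H\gamma\sqrt\varepsilon/2\ge\gamma\varepsilon^{-1/4}/2$, which exceeds $M$ for small $\varepsilon$. This is a contradiction.

\medskip\noindent
\underline{\emph{Step 3.}} \emph{The loss of the controller.}
We construct $M$ stages, so that $T=2HM$. Take any $s_1\in P_0$. Stage $i$ uses the set $P_0\setminus\{s_i\}$. Let $s_{i+1}$ be a point of this set that $x_1$ approaches within $\gamma$ during the stage, or any point of the set if there is none. The controller is deterministic and causal, so this defines $J$ on $[0,T]$, and we keep the last cost afterwards. Put
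$$\Sigma=\sum_{i=1}^M|s_{i+1}-s_i|\in[M/k,M].$$
If some stage has loss at least $M$, then $V_T(x,u)\ge\Sigma$. Otherwise, by Step~2, $x_1$ passes successively within $\gamma$ of $s_2,\dots,s_{M+1}$. Since $|s_{i+1}-s_i|\ge4\gamma$, in both cases
$$V_T(x,u)\ge(\Sigma-1)/2 .$$

\medskip\noindent
\underline{\emph{Step 4.}} \emph{The optimal loss.}
Consider $k-1$ trajectories whose first coordinates occupy the points of $P_0\setminus\{s_i\}$ during stage $i$. They reach their initial positions from $0$ along $\mathcal C$ with length at most $2$. Within a stage each of them shuttles between the two sets as in Step~1. Between the stages $i$ and $i+1$, the one at $s_{i+1}$ moves along $\mathcal C$ to $s_i$, with length at most $2|s_{i+1}-s_i|$.

All these moves can be made so fast that their loss is arbitrarily close to their length. Shuttling and resting cost each trajectory at most $2HM(\varepsilon+16\kappa)$, which is less than one for small $\varepsilon$ and $\kappa$. Averaging over the $k-1$ trajectories gives $V_T^*\le3+2\Sigma/(k-1)$. By the choice of $k$ and $M$,
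$$\Gamma(V_T^*+1)\le4\Gamma+\Sigma/4<(\Sigma-1)/2\le V_T(x,u),$$
which proves the theorem. \qed

\end{document}
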